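\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\HKLin}{\mathrm{HK}_{\mathrm{lin}}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Cos}{\overline{\cos}}
\newcommand{\Sin}{\overline{\sin}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\plan}{\boldsymbol{\pi}}
\newcommand{\dC}{d_{\mathfrak{C}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
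\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp H\"older Stability of the Linearized\\ Hellinger--Kantorovich Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify how faithfully the Hellinger--Kantorovich distance $\HK$ is represented by its
linearization $\HKLin$. If the reference measure has a bounded density and its support is closer than
$\pi/2$ to every point of the domain, then $\frac2\pi\HK\le\HKLin\le C\,\HK^{1/4}$ for arbitrary samples of
bounded mass. The support condition is necessary, and the exponent $1/4$ is optimal in every dimension
$d\ge2$. Moreover, for each such reference whose density is bounded away from zero on some ball, no
exponent above $(d+1)/(4d+2)$ is possible. Hence the exponent $1/3$, recently established for the
Wasserstein-2 distance with a uniform reference, fails for $\HK$ in all dimensions $d\ge2$, and $1/4$ is
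the best dimension-independent exponent even for the uniform reference on a cube.
\end{abstract}

\section{Introduction}
\subsection{Overview}
Linearized optimal transport \cite{LOT} represents each measure in a dataset by the initial velocity of
the geodesic that reaches it from a fixed reference measure $\mu_0$. Data analysis then takes place in a
Hilbert space. Its conclusions only carry over to the original metric if distances between the embedded
samples and distances between the samples themselves control each other. Since samples are typically
discrete, such bounds should not rely on regularity of the samples or of the transport maps.

\subsection{Stability of linearized optimal transport}
For the Wasserstein-2 distance $\W_2$ the linearized distance always dominates the true one. Reverse
bounds with dimension-independent H\"older exponents were found in \cite{MDC,DM}. M\'erigot \cite{Merigot}
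reached the exponent $1/4$ for bounded, compactly supported reference densities; see also \cite{Ford}.
Wang and Wang \cite{WW} treated $L^p$ densities and showed that $1/4$ is optimal with respect to $\W_2$
for a reference with unbounded, disconnected support. Earlier obstructions are due to Letrouit
\cite{Letrouit}.

A well-chosen reference does better. For the uniform measure on a convex body and $d\ge2$, the optimal
exponent is $1/3$ \cite{OpenAI}, and this extends to log-concave references \cite{LM,Ruan,WW2}.

\subsection{Linearized Hellinger--Kantorovich distance}
The Hellinger--Kantorovich distance \cite{CPSV,KMV,LMS} combines transport with growth and decay of mass.
Its linearization was introduced by Cai, Cheng, Schmitzer and Thorpe \cite{CCST}. They constructed the
logarithmic map, showed that it preserves distances to $\mu_0$, and inverted it by an exponential map.
They left open how $\HKLin$ compares with $\HK$ for two general samples.

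Sarrazin and Schmitzer \cite{SS} expressed the logarithmic map through a dual potential and studied
qualitatively its continuity, and the failure of continuity. Regularity of the potentials is studied in
\cite{GGV}. The quantitative estimates in \cite{VV,PII} concern unbalanced transport with the quadratic
cost under regularity assumptions. We know of no previous modulus of continuity for the $\HK$ logarithmic
map that applies to arbitrary samples.

\subsection{Contribution and outline}
We strengthen the injectivity result of \cite{CCST} to a bi-H\"older estimate with the optimal exponent.
Let $\mu_0$ have a bounded density, and let every point of the domain be closer than $\pi/2$ to
$\spt\mu_0$. We prove the following.
\begin{itemize}
\item On sets of bounded mass, $\frac2\pi\HK\le\HKLin\le C\,\HK^{1/4}$ (Theorem~\ref{thm:main}). Unbounded
densities are also covered, with a weaker modulus. Without the support condition the logarithmic map is
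discontinuous.
\item If $d\ge2$ and the density is bounded away from zero on some ball, the upper bound fails for all
exponents above $\frac{d+1}{4d+2}<\frac13$ (Theorem~\ref{thm:every}). For images, $d=2$, this threshold is
$3/10$. It tends to $1/4$ as $d\to\infty$.
\item In each dimension $d\ge2$ there is a density with two positive values for which the upper bound fails
for all exponents above $1/4$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The second result separates $\HK$ from $\W_2$: no amount of smoothness or log-concavity of the reference
restores the exponent $1/3$.

Section~\ref{sec:HK} collects the required facts on $\HK$ and its logarithmic map.
Section~\ref{sec:stab} proves the bi-H\"older estimate. Its strategy, to bound a duality gap by gluing and
to convert the gap into a bound on gradients, comes from the balanced case \cite{Merigot,Ford,WW}. We
adapt it to a cost that becomes infinite at finite range and to dual variables that need not be bounded.

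Section~\ref{sec:opt} contains the main new construction. Examples of instability usually tilt an
interface between cells by slightly moving an atom \cite{MDC,Letrouit,OpenAI,WW}. We connect many such
interfaces in series so that their effects add up, and we use the curvature of the $\HK$ cost to realize
this arrangement inside a given reference measure. Open questions are listed in Section~\ref{sec:concl}.

\subsection{Preliminaries and notation}
\begin{itemize}
\item $\Omega\subset\R^d$ is compact and convex with non-empty interior. $\Mp(\Omega)$ is the set of finite
non-negative Borel measures, $\|\mu\|=\mu(\Omega)$, and $\Leb$ is the Lebesgue measure.
\item The reference is $\mu_0=\rho\,\Leb\in\Mp(\Omega)\setminus\{0\}$. We omit it from the notation $\HKLin$.
\item $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, and $Q_r=[-r,r]^d$.
\item $\Cos\,r=\cos(\min\{r,\pi/2\})$, $\Sin\,r=\sin(\min\{r,\pi/2\})$ and $K(x,y)=(\Cos|x-y|)^2$.
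\item Positive constants $c,C$ may change from line to line.
\end{itemize}

\section{Hellinger--Kantorovich distance}\label{sec:HK}
\subsection{Kantorovich-type formulation}
For $\mu_1,\mu_2\in\Mp(\Omega)$ one has
\begin{equation}\label{eq:HK}
\HK(\mu_1,\mu_2)^2=\min_{\plan\in\Mp(\Omega^2)}\int-\log K\dd\plan
+\mathrm{KL}(\plan_1|\mu_1)+\mathrm{KL}(\plan_2|\mu_2),
\end{equation}
where $\plan_1,\plan_2$ are the marginals of $\plan$,
$\mathrm{KL}(f\mu|\mu)=\int(f\log f-f+1)\dd\mu$, and $\mathrm{KL}=+\infty$ without absolute continuity.
We write $\mu_i^\perp$ for the part of $\mu_i$ that is singular with respect to $\plan_i$.

\begin{proposition}[Optimality conditions {\cite[Theorems 6.2, 6.3 and 6.6]{LMS}}]\label{prop:opt}
A plan $\plan$ with finite objective in \eqref{eq:HK} is optimal if and only if
\begin{enumerate}[(i)]
\item $|x-y|\ge\pi/2$ on $(\spt\mu_1^\perp\times\spt\mu_2)\cup(\spt\mu_1\times\spt\mu_2^\perp)$, and
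\item there are Borel sets $X_i\subset\spt\mu_i$ of full $\plan_i$-measure and Borel versions
$\sigma_i:X_i\to(0,\infty)$ of $\mathrm{d}\plan_i/\mathrm{d}\mu_i$ such that
$\sigma_1(x)\sigma_2(y)\ge K(x,y)$ on $X_1\times X_2$, with equality $\plan$-a.e.
\end{enumerate}
Optimal plans exist and satisfy $\HK(\mu_1,\mu_2)^2=\|\mu_1\|+\|\mu_2\|-2\|\plan\|$. If $\mu_1\ll\Leb$, the
optimal plan is unique and has the form $(\id,T)_\sharp\plan_1$.
\end{proposition}

For $r,r'\ge0$ let $\dC(y,r;y',r')^2=r^2+r'^2-2rr'\,\Cos|y-y'|$. The cone formulation
\cite[Section 7]{LMS} gives, for any finite measure $m$ and measurable $T_i$ and $q_i\ge0$ with
$q_i\in L^2(m)$,
\begin{equation}\label{eq:cone}
\HK\big(T_{1\sharp}(q_1^2m),T_{2\sharp}(q_2^2m)\big)^2\le\int\dC(T_1,q_1;T_2,q_2)^2\dd m.
\end{equation}

\subsection{Logarithmic map}
Let $\mu\in\Mp(\Omega)$ and apply Proposition~\ref{prop:opt} to the pair $(\mu_0,\mu)$. Set
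$q=\sqrt{\sigma_1/\sigma_2(T)}$ $\plan_1$-a.e., and $q=0$, $T=\id$ $\mu_0^\perp$-a.e. Then
$|T-\id|<\pi/2$ $\mu_0$-a.e.\ and $\mu=T_\sharp(q^2\mu_0)+\mu^\perp$. Define the unit vectors
\[
E(z)=\Big(\Cos|z|,\ \Sin|z|\,\tfrac{z}{|z|}\Big)\in\R^{1+d},\qquad E(0)=(1,0).
\]

\begin{definition}[{\cite[Section 4]{CCST}}]
The logarithm of $\mu$ at $\mu_0$ is the triple $(v_0,\alpha_0,\sqrt{\mu^\perp})$, where
\[
(1+\alpha_0/2,\,v_0)=\Lambda_\mu:=q\,E(T-\id).
\]
With $\|\cdot\|_{\mathrm{Hell}}$ the $L^2$-distance between square roots of measures, the linearized
distance is
\[
\HKLin(\mu_1,\mu_2)^2=\int|\Lambda_{\mu_1}-\Lambda_{\mu_2}|^2\dd\mu_0
+\Big\|\sqrt{\mu_1^\perp}-\sqrt{\mu_2^\perp}\Big\|_{\mathrm{Hell}}^2.
\]
\end{definition}

\begin{lemma}\label{lem:E}
Let $x,y,y'\in\R^d$, $r,r'\ge0$ and $e=|rE(y-x)-r'E(y'-x)|$.
\begin{enumerate}[(i)]
\item If $|y-y'|\le\pi/2$, then $e\le\dC(y,r;y',r')$.
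\item If $|y-x|,|y'-x|<\pi/2$, then $\dC(y,r;y',r')\le\frac\pi2e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta$ be the angle between $E(y-x)$ and $E(y'-x)$, and let $\vartheta'=\min\{|y-y'|,\pi/2\}$. Then
$e^2=(r-r')^2+4rr'\sin^2(\vartheta/2)$, and $\dC^2$ is the same expression with $\vartheta'$. On the ball
$|z|<\pi/2$ the map $E$ is the exponential map of the sphere, and its differential has singular values $1$
and $\sin|z|/|z|\in[2/\pi,1]$. Outside, $E$ factors through the projection onto the closed ball. Hence
$\vartheta\le|y-y'|$, which gives (i). In case (ii), geodesic convexity of the open hemisphere gives
$\vartheta'\le\frac\pi2\vartheta$. By concavity,
$\sin(\vartheta'/2)\le\frac\pi2\sin(\vartheta'/\pi)\le\frac\pi2\sin(\vartheta/2)$.
\end{proof}

\subsection{Potentials}
The following condition appears in \cite[Section 4.1]{CCST}:
\begin{equation}\label{eq:cover}
\dist(y,\spt\mu_0)<\pi/2\qquad\text{for all }y\in\Omega.
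\end{equation}
By compactness it is equivalent to $\underline m:=\min_{y\in\Omega}\int K(x,y)\dd\mu_0(x)>0$. The next
statement is the dual representation of \cite[Section 3.3]{SS}, together with uniform bounds.

\begin{proposition}[Weights and potential]\label{prop:pot}
Assume \eqref{eq:cover}, let $\mu\in\Mp(\Omega)$ and let $A\ge\sqrt{\|\mu_0\|\|\mu\|}/\underline m$. Define the
weights $a=1/\sigma_2$ on $X_2$ and the potential $F=\sup_{y\in X_2}a(y)K(\cdot,y)$ on $\R^d$, with $F=0$ if
$\mu=0$. Then $\mu^\perp=0$, $a\le A$, $F$ is $A$-Lipschitz, $F+A|\cdot|^2$ is convex, and
\[
\plan_1=F\mu_0,\qquad\int F\dd\mu_0=\int a^{-1}\dd\mu,\qquad
\Lambda_\mu=(F,\tfrac12\nabla F)\quad\mu_0\text{-a.e.}
\]
\end{proposition}
\begin{proof}
Proposition~\ref{prop:opt}(i) gives $\mu^\perp=0$, and $F=0$ $\mu_0^\perp$-a.e. By (ii),
$F=\sigma_1=a(T)K(\cdot,T)$ and $q=a(T)\cos|T-\id|$ hold $\plan_1$-a.e. Thus $\plan_1=F\mu_0$, and both
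integrals equal $\|\plan\|$. For $y\in X_2$,
\[
a(y)\,\underline m\le\int F\dd\mu_0\le\int q\dd\mu_0\le\sqrt{\|\mu_0\|\|\mu\|}.
\]
The function $K(\cdot,y)$ is $C^1$ and
\begin{equation}\label{eq:K}
(K,\tfrac12\nabla_xK)(x,y)=\Cos|x-y|\;E(y-x).
\end{equation}
In particular $|\nabla_xK|\le1$. For $r=|x-y|<\pi/2$ its Hessian has the eigenvalues $-2\cos2r$ and
$-\sin(2r)/r$, and for $r>\pi/2$ it vanishes. So $\nabla_xK$ is $2$-Lipschitz, and the regularity of $F$
follows. Finally, $F$ is differentiable $\mu_0$-a.e.\ and is touched from below at $\mu_0$-a.e.\ $x$ by
$a(T(x))K(\cdot,T(x))$ or by $0$. Now \eqref{eq:K} gives the formula for $\Lambda_\mu$.
\end{proof}

For discrete samples it is convenient to take logarithms. Let $\phi(x,y)=\log\Cos|x-y|$ and
$P(z)=\tan|z|\,z/|z|$. The map $P$ is an odd diffeomorphism from $\{|z|<\pi/2\}$ onto $\R^d$, and
$\nabla_y\phi(x,y)=P(x-y)=-\nabla_x\phi(x,y)$. Given finitely many (at least two) distinct $y_j\in\Omega$ and
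$p_j\in\R$, define weights, \emph{scores} and \emph{cells} by
\[
a_j=e^{2p_j},\qquad S_j=\phi(\cdot,y_j)+p_j,\qquad
\cell_j=\{x\in\Omega:S_j(x)>S_l(x)\text{ for all }l\ne j\},
\]
and put $F=\max_ja_jK(\cdot,y_j)$.

\begin{lemma}[Discrete samples]\label{lem:discrete}
Assume \eqref{eq:cover} and let $m_j>0$. The $a_j$ are the weights of $\mu=\sum_jm_j\delta_{y_j}$ if and only if
\begin{equation}\label{eq:mass}
m_j=a_j\int_{\cell_j}F\dd\mu_0\qquad\text{for all }j.
\end{equation}
In this case $T=y_j$ and $q^2=a_jF$ a.e.\ on $\cell_j$. For fixed masses, the weights are unique and depend
continuously on the distinct points $y_j$.
\end{lemma}
\begin{proof}
Since $P$ is injective, $\nabla(S_j-S_l)\ne0$ wherever both scores are finite. So the cells partition
$\Omega\cap\{F>0\}$ up to a null set, and necessity follows from Proposition~\ref{prop:pot}. Conversely, if
\eqref{eq:mass} holds, the plan that sends $F\mu_0|_{\cell_j}$ to $y_j$ has finite objective and satisfies
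Proposition~\ref{prop:opt} with $\sigma_1=F$ and $\sigma_2(y_j)=1/a_j$. Uniqueness follows from that of the
optimal plan. The weights lie between $m_j/\sqrt{\|\mu_0\|\|\mu\|}$ and $A$, and \eqref{eq:mass} passes to
limits by dominated convergence. With uniqueness, this gives continuity.
\end{proof}

\section{Bi-H\"older estimate}\label{sec:stab}

\begin{theorem}\label{thm:main}
Let $\mu_0=\rho\,\Leb\ne0$ and $\mu_1,\mu_2\in\Mp(\Omega)$.
\begin{enumerate}[(i)]
\item $\HK(\mu_1,\mu_2)\le\frac\pi2\HKLin(\mu_1,\mu_2)$.
\item If \eqref{eq:cover} holds and $\|\mu_0\|,\|\mu_1\|,\|\mu_2\|\le\overline m$, then for every $L\ge1$
\[
\HKLin(\mu_1,\mu_2)^2\le C\Big(\sqrt{L\,\HK(\mu_1,\mu_2)}+\int_\Omega(\rho-L)_+\dd x\Big),
\]
where $C$ depends only on $\Omega$, $\overline m$ and a lower bound for $\underline m$. In particular, if
$\rho$ is bounded,
\[
\HKLin(\mu_1,\mu_2)\le C\,(1+\|\rho\|_\infty)^{1/4}\,\HK(\mu_1,\mu_2)^{1/4}.
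\]
\item If \eqref{eq:cover} fails, there are $y_k\to y$ in $\Omega$ with $\HKLin(\delta_{y_k},\delta_y)\ge1$,
although $\HK(\delta_{y_k},\delta_y)\to0$.
\end{enumerate}
\end{theorem}

The proof rests on the following lemma. Informally, any nearly optimal way of turning $\mu_0$ into $\mu$
starts with nearly the right velocity and growth rate.

\begin{lemma}[Duality gap]\label{lem:gap}
In the setting of Proposition~\ref{prop:pot}, let $\Gamma$ be a non-negative measure on triples
$(x,y,r)\in\Omega^2\times[0,\infty)$. Assume that its $x$-marginal is $\mu_0$ and that the $y$-marginal of
$r^2\Gamma$ is at most $\mu$. Put $b=a(y)$ if $r>0$ and $b=0$ if $r=0$. With $0/0=0$, set
\[
g_1=F(x)-bK(x,y),\quad g_2=\frac{(r-b\,\Cos|x-y|)^2}{b},\quad
G=2\int F\dd\mu_0-2\int r\,\Cos|x-y|\dd\Gamma.
\]
Then $g_1,g_2\ge0$, and for all $L\ge1$, with $C=C(A,\Omega)$,
\begin{gather}
\int(g_1+g_2)\dd\Gamma\le G,\qquad\int\big(F(x)-r\,\Cos|x-y|\big)^2\dd\Gamma\le2AG,\label{eq:gap1}\\
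\int|\Lambda_\mu(x)-rE(y-x)|^2\dd\Gamma\le C\Big(G+\sqrt{LG}+\int_\Omega(\rho-L)_+\dd x\Big).\label{eq:gap2}
\end{gather}
\end{lemma}
\begin{proof}
For $\Gamma$-a.e.\ triple with $r>0$ we have $y\in X_2$. So $b$ is defined, $F\ge bK(\cdot,y)$ on $\R^d$, and
$0\le g_1\le A$. The first bound follows from $g_1+g_2=F+r^2/b-2r\,\Cos|x-y|$ and
$\int r^2/b\dd\Gamma\le\int a^{-1}\dd\mu=\int F\dd\mu_0$.

Let $p=b\nabla_xK(x,y)$ and $\hat\Lambda=(bK(x,y),p/2)$. By \eqref{eq:K},
\begin{equation}\label{eq:hat}
|\hat\Lambda-rE(y-x)|^2=bg_2\le Ag_2,\qquad\Lambda_\mu-\hat\Lambda=\big(g_1,\tfrac12(\nabla F-p)\big).
\end{equation}
Since $g_1^2\le Ag_1$, the first components give the second bound in \eqref{eq:gap1}.

It remains to estimate $\nabla F-p$. For $h>0$, semiconvexity of $bK(\cdot,y)$ and of $F$ gives
\[
F(x\pm he_j)\ge F(x)-g_1\pm hp_j-Ah^2,\qquad F(x\mp he_j)\ge F(x)\mp h\partial_jF(x)-Ah^2.
\]
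Adding these inequalities, we obtain
\[
h\,|p_j-\partial_jF(x)|\le g_1+U_j(x),\qquad U_j(x):=F(x+he_j)+F(x-he_j)-2F(x)+2Ah^2\ge0.
\]
On each chord of $\Omega$ parallel to $e_j$, the integral of the second difference of $F$ telescopes and is at
most $2Ah^2$, because $F$ is $A$-Lipschitz. Hence $\int_\Omega U_j\dd x\le Ch^2$. Split $\Gamma$ according to
$\rho=\min\{\rho,L\}+(\rho-L)_+$ and use $|\nabla F-p|\le2A$ on both parts. This yields
\[
\int|\nabla F-p|^2\dd\Gamma\le C\Big(\frac Gh+Lh+\int_\Omega(\rho-L)_+\dd x\Big).
\]
Taking the infimum over $h>0$ and using \eqref{eq:hat} proves \eqref{eq:gap2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_i,q_i$ belong to $\mu_i$.

(i) Apply \eqref{eq:cone} on the disjoint union of $(\Omega,\mu_0)$ and $(\Omega,\mu_1^\perp+\mu_2^\perp)$. On
the first copy use $(T_i,q_i)$ and Lemma~\ref{lem:E}(ii). On the second use the identity map and the square
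roots of the densities of $\mu_i^\perp$, which produces the Hellinger term.

(ii) Let $\delta=\HK(\mu_1,\mu_2)$ and let $F_i$ be the potential of $\mu_i$. Take
$\plan,\sigma_1,\sigma_2$ from Proposition~\ref{prop:opt} for the pair $(\mu_1,\mu_2)$, and define a measure on
triples $(y',y,r)$ by
\[
\Theta=\Big(y',y,\sqrt{\sigma_1(y')/\sigma_2(y)}\Big)_\sharp\frac{\plan}{\sigma_1(y')}
+(\id,\id,0)_\sharp\Big(\mu_1-\frac{\plan_1}{\sigma_1}\Big).
\]
Its first marginal is $\mu_1$, the $y$-marginal of $r^2\Theta$ is at most $\mu_2$, and $|y-y'|<\pi/2$
$\Theta$-a.e. By Proposition~\ref{prop:opt}(ii),
\[
\int\dC(y',1;y,r)^2\dd\Theta\le\|\mu_1\|+\|\mu_2\|-2\|\plan\|=\delta^2.
\]
Let $(\Theta_{y'})$ be the disintegration of $\Theta$ with respect to $y'$. Let $\Gamma$ be the image of
$\mathrm d\Theta_{T_1(x)}(y,r)\dd\mu_0(x)$ under $(x,y,r)\mapsto(x,y,q_1(x)r)$, where points with $q_1(x)=0$
are sent to $(x,x,0)$. Since $T_{1\sharp}(q_1^2\mu_0)=\mu_1$, this $\Gamma$ is admissible in
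Lemma~\ref{lem:gap} for $\mu=\mu_2$, and Lemma~\ref{lem:E}(i) gives
\begin{equation}\label{eq:glue}
\int|\Lambda_{\mu_1}(x)-rE(y-x)|^2\dd\Gamma\le\delta^2.
\end{equation}
From the first component and the Cauchy--Schwarz inequality,
\[
0\le G\le2\int(F_2-F_1)\dd\mu_0+2\sqrt{\|\mu_0\|}\,\delta.
\]
Exchanging $\mu_1$ and $\mu_2$ shows that $\int(F_2-F_1)\dd\mu_0\le\sqrt{\|\mu_0\|}\,\delta$. Therefore
$G\le4\sqrt{\|\mu_0\|}\,\delta$. The claim follows from \eqref{eq:gap2}, \eqref{eq:glue} and
$\delta^2\le2\overline m$.

(iii) Since $\Omega$ is connected, some $y\in\Omega$ has distance exactly $\pi/2$ from $\spt\mu_0$. Let
$y_k\to y$ along the open segment that joins $y$ to a nearest point of $\spt\mu_0$. Then
$\delta_{y_k}^\perp=0$ by Proposition~\ref{prop:opt}(i). On the other hand $\delta_y^\perp=\delta_y$, since
only the zero plan has finite objective.
\end{proof}

\begin{remark}[Unbounded densities and discretization]
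Under \eqref{eq:cover}, letting $L\to\infty$ slowly shows that the logarithmic map is uniformly continuous on
sets of bounded mass for every $\rho\in L^1$. If $\rho\in L^p$ with $1<p<\infty$, then
$\int(\rho-L)_+\le L^{1-p}\|\rho\|_p^p$. Optimizing $L$ gives the exponent $(p-1)/(4p-2)$, as for $\W_2$ in
\cite{WW}. For bounded $\rho$, rounding a sample to a grid of width $h$ changes its logarithm by at most
$Ch^{1/4}$, by \eqref{eq:cone}.
\end{remark}

\begin{remark}[The constant $\pi/2$]
For $d\ge2$ no smaller universal constant is possible in (i). Let $\Omega$ be the closed ball of radius $\pi/2$
around $0$, and let $\mu_0$ be the uniform probability measure on a ball that shrinks to $0$. For $|y|<\pi/2$
the weight of $\delta_y$ is $(\int K(\cdot,y)\dd\mu_0)^{-1/2}$. Hence
$\HKLin(\delta_y,\delta_{y'})\to|E(y)-E(y')|$, while $\HK(\delta_y,\delta_{y'})=2\sin(|y-y'|/2)$ for nearby
points. As $y'\to y$ with $|y'|=|y|$, the ratio of the latter to the former tends to $|y|/\sin|y|$.
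\end{remark}

\section{Optimality of the exponent}\label{sec:opt}
Throughout this section $d\ge2$.

\begin{theorem}[Failure of the exponent $1/3$]\label{thm:every}
Let $\mu_0$ satisfy \eqref{eq:cover}, and let $\rho$ be bounded on $\Omega$ and bounded away from zero on some
ball. Then there are $c>0$ and finitely supported probability measures $\mu_k\ne\mu_k'$ on $\Omega$, $k\ge1$,
with $\HK(\mu_k,\mu_k')\to0$ and
\[
\HKLin(\mu_k,\mu_k')\ge c\,\HK(\mu_k,\mu_k')^{\frac{d+1}{4d+2}}.
\]
\end{theorem}

\begin{theorem}[Sharpness of the exponent $1/4$]\label{thm:sharp}
Let $f:(0,\infty)\to(0,\infty)$ be non-decreasing with $f(t)=o(t^{1/4})$ as $t\to0$. There are a density $\rho$
on $\Omega$ that takes only two values, both positive, and finitely supported probability measures
$\mu_k\ne\mu_k'$, $k\ge1$, with $\HK(\mu_k,\mu_k')\to0$ and
\[
\HKLin(\mu_k,\mu_k')\big/f\big(\HK(\mu_k,\mu_k')\big)\to\infty.
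\]
\end{theorem}

The choice $f(t)=t^{1/4}/\log(e+1/t)$ excludes all exponents above $1/4$ with a single reference.

The intuition for both results is as follows. Take a chain of $N+1$ nearby atoms, and suppose that consecutive
cells meet essentially only in small regions, which we call \emph{beads}. The beads lie alternately in
$\{x_d>0\}$ and $\{x_d<0\}$. Now move the atoms alternately by $+we_d$ and $-we_d$. Each interface tilts, but
conservation of mass forces it to stay in its bead. So the logarithmic weight drops by an amount of order $w$ at
every link, and by order $Nw$ along the chain. One end of the chain must then exchange mass of order $Nw$ with
distant atoms.

\subsection{Chains of atoms}\label{sec:chain}
After a translation, $0$ is an interior point of $\Omega$. Fix $\gamma>0$ so small that
$Q_{4\gamma}\subset\Omega$ and that $|P|\le\frac18$ and $\Id\le\nabla P\le\frac54\Id$ on $Q_{4\gamma}$.

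\paragraph{The grid.}
Let $1\le n\le d-1$, let $M\ge3$ be odd, and let $N=M^n-1$. Consider a grid
$t_0+\lambda\{0,\dots,M-1\}^n\subset[-\gamma,\gamma]^n$. We enumerate it as $t_0,\dots,t_N$ in snake order. That
is, $t_i-t_{i-1}=\pm\lambda e_{\kappa(i)}$, where the \emph{level} $\kappa(i)$ is the largest $k$ such that
$M^{k-1}$ divides $i$. Steps of level $k$ are initially positive and change sign after each step of higher level.
Since $M$ is odd, $t_N$ is the corner opposite to $t_0$. Let $\bar t_i=(t_{i-1}+t_i)/2$.

For $\theta\in(0,1]$ and a small $\nu_0>0$ put
\[
\eps=\frac1{100n},\quad\nu=\nu_0\theta,\quad\omega_k=\nu\lambda^{2n}M^{k-1},\quad w=\eps\omega_1,\quad
D=\lambda^{-2}\diag(\omega_1,\dots,\omega_n),
\]
and $|z|_D^2=\langle Dz,z\rangle$. As $M\lambda\le1$, we have $\|D\|\le\nu$ and $Nw\le\nu$. All constants below
are independent of $\lambda,M,t_0,\theta$ and $\nu_0$, and so are the smallness requirements on $\nu_0$.

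\paragraph{The atoms.}
Identify $\R^n$ with $\R^n\times\{0\}\subset\R^d$. The \emph{chain atoms} are
\[
y_i=Dt_i,\qquad p_i=-\tfrac12|t_i|_D^2,\qquad i=0,\dots,N.
\]
Their scores equal $\phi(\cdot,0)+O(\nu)$ in $C^1(Q_{2\gamma})$. We add finitely many \emph{outer atoms}
$(y_o,p_o)$ at distinct points of $\Omega$, with $|y_o|\ge\gamma$ and $|p_o|\le1$. They include the $2d$
\emph{guards} $(\pm2\gamma e_j,0)$. One outer atom, labelled $*$, is at distance at least $\gamma$ from all other
outer atoms.

Define masses $m_j$ by \eqref{eq:mass} and let $\mu=\sum_jm_j\delta_{y_j}$. Atoms of mass zero are dropped, which
changes $F$ and the cells only on $\mu_0$-null sets. By Lemma~\ref{lem:discrete}, $F$ is the potential of $\mu$.
For $u\in[0,w]$ let $\mu^u$ be obtained from $\mu$ by moving each chain atom to
\[
y_i'=y_i+(-1)^iu\,e_d,
\]
with all masses and all outer atoms unchanged. Put
\[
R=\bigcup_{i=0}^N\cell_i,\qquad
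R^+=\Big\{x\in Q_{2\gamma}:\max_{0\le i\le N}S_i(x)+w\ge\max_oS_o(x)\Big\}.
\]
For $x\in\Omega\setminus Q_{2\gamma}$ some guard $y_o$ satisfies $|x-y_o|^2\le|x|^2-4\gamma^2$. For small $\nu_0$
this guard is closer to $x$ than all $y_i$ and $y_i'$, and $p_i\le0=p_o$. Consequently
\begin{equation}\label{eq:confine}
R\subset R^+,\qquad\max_{0\le i\le N}a_iK(\cdot,y_i')\le F+Cw\,1_{R^+}\quad\text{on }\Omega.
\end{equation}
Note also that $F\ge\frac12$ on $Q_{2\gamma}$ and $F\le1$ on $R$.

\paragraph{Adapted coordinates.}
Let $\hat P=(P_1,\dots,P_n)$. For $x\in Q_{2\gamma}$ the map $t\mapsto\hat P(x-Dt)$ is a contraction of
$[-3\gamma,3\gamma]^n$. Its fixed point $\tau(x)$ is even in $x_d$, and $\tau=\hat P+O(\nu)$ in
$C^2(Q_{2\gamma})$ by the implicit function theorem. The gradient of $t\mapsto\phi(x,Dt)-\frac12|t|_D^2$ is
$D(\hat P(x-Dt)-t)$, and $|\hat P(x-Dt)-\tau|\le C|D(t-\tau)|$. Integrating from $t_l$ to $t_j$ gives, with
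$z=t_j-t_l$,
\begin{equation}\label{eq:taylor}
S_j-S_l=\langle Dz,\tau-t_l\rangle-\tfrac12|z|_D^2+O\big(\nu|Dz||\tau-t_l|+\nu|z|_D^2\big)
\quad\text{on }Q_{2\gamma}.
\end{equation}

Fix $s\in(0,\gamma]$ and set $\eta=\eps s/(2n)$. For $1\le i\le N$ and $0\le l\le N$ define the following subsets
of $Q_{2\gamma}$:
\[
Z_i=\{|\tau-\bar t_i|_\infty<\lambda/4\},\qquad B_i=Z_i\cap\{(-1)^ix_d\ge s\},\qquad
V_l=\{|\tau-t_l|_\infty\le\lambda/4\}.
\]
We enlarge $V_0$ by the points where all components of $t_0-\tau$ are at least $\frac12|t_0-\tau|_\infty$. We
enlarge $V_N$ in the same way, using $\tau-t_N$. The beads are the sets $R\cap B_i$. By \eqref{eq:taylor},
\begin{equation}\label{eq:Delta}
\Delta_i:=\frac{S_i-S_{i-1}}{\omega_{\kappa(i)}}=\pm\frac{(\tau-\bar t_i)_{\kappa(i)}}{\lambda}+O(\nu)
\quad\text{on }Z_i.
\end{equation}

\begin{proposition}[Amplification along a chain]\label{prop:chain}
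Let $\rho$ be bounded and let \eqref{eq:cover} hold. Suppose that $N\ge1/s$ and that, for some $c_0>0$:
\begin{enumerate}[(H1)]
\item $\mu_0(R^+)\le\theta/c_0$.
\item $R\subset\bigcup_iZ_i\cup\bigcup_lV_l$.
\item For each $i$ and both signs,
\[
\mu_0\big(R\cap B_i\cap\{0<\pm\Delta_i<\eta\}\big)\ge c_0\theta\lambda^n+2\mu_0\big(R\cap Z_i\setminus B_i\big).
\]
\item For $j\in\{0,N\}$ and $0<h\le\nu$, the sets $\cell_*\cap V_j\cap\{S_*-S_j<h\}$ and
$\cell_j\cap V_j\cap\{S_j-S_*<h\}$ both have $\mu_0$-measure at least $c_0h$.
\end{enumerate}
If $\nu_0\le\bar\nu$, then $c\le\|\mu\|=\|\mu^w\|\le C$ and
\[
\HK(\mu,\mu^w)^2\le Cw^2\theta,\qquad\HKLin(\mu,\mu^w)^2\ge cNw.
\]
Here $\bar\nu,c,C>0$ depend only on $\Omega,\gamma,s,c_0$ and upper bounds for $\|\rho\|_\infty$ and
$1/\underline m$.
\end{proposition}

By (H3), (H4) and the next lemma, all chain atoms and the atom $*$ have positive mass. The proof of the
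proposition uses two lemmas. The first shows that moderate changes of the weights preserve the order of the
cells.

\begin{lemma}\label{lem:order}
Let $u\in[0,w]$ and $S_i'=\phi(\cdot,y_i')+p_i+\psi_i$, where $\psi_0,\dots,\psi_N\in\R$ satisfy
\begin{equation}\label{eq:boot}
|\psi_i-\psi_{i-1}|\le\eps\,\omega_{\kappa(i)}\qquad(1\le i\le N).
\end{equation}
For small $\nu_0$, the maximum of $S_0',\dots,S_N'$ is attained on $V_l$ only by $S_l'$, and on $Z_i$ only by
$S_{i-1}'$ or $S_i'$. In particular this holds for the scores $S_i$.
\end{lemma}
\begin{proof}
By the mean value theorem, on $Q_{2\gamma}$
\begin{equation}\label{eq:xi}
S_i'-S_i=\psi_i+(-1)^iu\,\xi_i,\qquad\xi_i=P_d+O(\nu),\qquad|\xi_i|\le\tfrac18.
\end{equation}
Let $j\ne l$ and $z=t_j-t_l$. Let $\kappa$ be the highest level among the steps between $l$ and $j$, and suppose
that it occurs $m$ times. These $m$ steps have the same sign, so $|z|_D^2\ge m\omega_\kappa$. For each
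$k\le\kappa$ there are at most $(m+1)M^{\kappa-k}$ steps of level $k$ between $l$ and $j$. Thus
$|\psi_j-\psi_l|\le2nm\eps\omega_\kappa\le2n\eps|z|_D^2$. Since $w\le\eps|z|_D^2$,
\begin{equation}\label{eq:pert}
|(S_j'-S_l')-(S_j-S_l)|\le3n\eps|z|_D^2=\tfrac3{100}|z|_D^2.
\end{equation}
It therefore suffices to show $S_j-S_l\le-\frac18|z|_D^2$ for a suitable $l$.

Suppose that $z_k(\tau-t_l)_k\le\lambda|z_k|/4$ for all $k$ and that $|\tau-t_l|_\infty\le\lambda$. Since
$z\in\lambda\mathbb Z^n$, we have $\lambda|z_k|\le z_k^2$ and $\lambda|Dz|\le|z|_D^2$. So \eqref{eq:taylor} gives
$S_j-S_l\le(-\frac14+C\nu)|z|_D^2$. This applies when $|\tau-t_l|_\infty\le\lambda/4$. It also applies on $Z_i$ for
$j\notin\{i-1,i\}$: choose $l\in\{i-1,i\}$ such that $t_l$ is the closer to $t_j$ in the coordinate $\kappa(i)$,
so that $z_{\kappa(i)}(\tau-t_l)_{\kappa(i)}\le0$.

On the remaining part of $V_0$ take $l=0$. All components of $z$ are non-negative, so
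$\langle Dz,\tau-t_0\rangle\le-\frac12|Dz||\tau-t_0|_\infty$. This absorbs the first error term in
\eqref{eq:taylor}, and the required bound follows. The set $V_N$ is treated in the same way.
\end{proof}

From now on primes denote the objects that belong to $\mu^u$, and we write its weights as
$a_j'=e^{2(p_j+\psi_j)}$. Let $\sigma=F\mu_0$. The second lemma bounds the mass that is rearranged, without any
knowledge of the $\psi_j$.

\begin{lemma}\label{lem:apriori}
Under the assumptions of Proposition~\ref{prop:chain}, $c\le\|\mu\|\le C$, and for all $u\in[0,w]$
\begin{gather}
\sum_j|\sigma(\cell_j')-\sigma(\cell_j)|\le C\sqrt{w\theta},\label{eq:ap1}\\
\sigma(R\mathbin\triangle R')+\sigma(\cell_*\setminus\cell_*')\le C\,\HKLin(\mu,\mu^u)^2\le C\sqrt{w\theta}.
\label{eq:ap2}
\end{gather}
\end{lemma}
\begin{proof}
The bounds on $\|\mu\|$ follow from \eqref{eq:mass}, from $e^{-2}\le a_j\le e^2$, and from
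$\underline m\le\int F\dd\mu_0\le e^2\|\mu_0\|$.

Let $\tilde T=y_i'$ on each chain cell $\cell_i$ and $\tilde T=T$ elsewhere. Put
$\tilde F=q\,\Cos|\tilde T-\id|$. By Lemma~\ref{lem:E}(i),
\begin{equation}\label{eq:tilde}
|F-\tilde F|\le|\Lambda_\mu-qE(\tilde T-\id)|\le Cw\,1_R.
\end{equation}
We apply Lemma~\ref{lem:gap} to $\mu^u$ and $\Gamma=(\id,\tilde T,q)_\sharp\mu_0$. On $\cell_j'$ one has
\[
2F'=2q'\cos|x-y_j'|\le a_jK(x,y_j')+q'^2/a_j.
\]
Integrate and sum over $j$, using $\int_{\cell_j'}q'^2\dd\mu_0=m_j$, \eqref{eq:mass}, \eqref{eq:confine} and (H1).
This gives $2\int F'\dd\mu_0\le2\int F\dd\mu_0+Cw\theta$. Hence $G=2\int(F'-\tilde F)\dd\mu_0\le Cw\theta$.

Now \eqref{eq:gap2} and \eqref{eq:tilde} give the second inequality in \eqref{eq:ap2}, and \eqref{eq:gap1} gives
$\|F'-F\|_{L^1(\mu_0)}\le C\sqrt{w\theta}$. Next,
$\int_{\cell_j'}F'\dd\mu_0=m_j/a_j'=\int_{\cell_j}q^2/a_j'\dd\mu_0$, and
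$|q^2/a_j'-\tilde F|=(g_2\,q^2/a_j')^{1/2}$ on $\cell_j$. By the Cauchy--Schwarz inequality,
\[
\sum_j\Big|\int_{\cell_j'}F'\dd\mu_0-\int_{\cell_j}\tilde F\dd\mu_0\Big|
\le\Big(G\int F'\dd\mu_0\Big)^{1/2}\le C\sqrt{w\theta}.
\]
Replacing $F'$ and $\tilde F$ by $F$ proves \eqref{eq:ap1}.

Finally, at $\sigma$-a.e.\ point of $R\mathbin\triangle R'$ and of $\cell_*\setminus\cell_*'$, either $q'=0$ or
$|T-T'|\ge\gamma/2$. In both cases $\dC(T,q;T',q')^2\ge q^2\sin^2(\gamma/2)\ge cF$. Lemma~\ref{lem:E}(ii) then
gives the first inequality in \eqref{eq:ap2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
The chain atoms have total mass at most $C\theta$ by (H1), so the bound on $\HK$ follows from \eqref{eq:cone}.
We turn to the bound on $\HKLin$.

\emph{Step 1: interfaces stay in their beads.}
Suppose that \eqref{eq:boot} holds for the weights of $\mu^u$, and let
$\Delta_i'=(S_i'-S_{i-1}')/\omega_{\kappa(i)}$. We claim that
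\begin{equation}\label{eq:pinned}
\inf_{B_i}(\Delta_i'-\Delta_i)<\eta\quad\text{and}\quad\sup_{B_i}(\Delta_i'-\Delta_i)>-\eta\qquad(1\le i\le N).
\end{equation}
For a.e.\ $x\in R$ let $I(x)$ and $I'(x)$ be the chain indices that maximize $S_j(x)$ and $S_j'(x)$. Consider
\[
\Phi_i=\sigma(R\cap\{I'\ge i\})-\sigma(R\cap\{I\ge i\}).
\]
The second term is $\sum_{j=i}^N\sigma(\cell_j)$. The first differs from $\sum_{j=i}^N\sigma(\cell_j')$ by at
most $\sigma(R\mathbin\triangle R')$. By Lemma~\ref{lem:apriori},
\[
|\Phi_i|\le C\sqrt{w\theta}=C\sqrt{\eps\nu_0}\;\theta\lambda^n<\tfrac12c_0\theta\lambda^n
\]
if $\bar\nu$ is small. By (H2) and Lemma~\ref{lem:order}, the conditions $I\ge i$ and $I'\ge i$ agree on
$R\setminus Z_i$. On $R\cap Z_i$ they read $\Delta_i>0$ and $\Delta_i'>0$.

Suppose that $\Delta_i'-\Delta_i\ge\eta$ on all of $B_i$. Then no point of $B_i$ contributes negatively to
$\Phi_i$, and all of $R\cap B_i\cap\{-\eta<\Delta_i<0\}$ contributes positively. As $\frac12\le F\le1$ on $R$,
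(H3) gives $\Phi_i\ge\frac12c_0\theta\lambda^n$, a contradiction. The opposite sign is excluded in the same way.
This proves \eqref{eq:pinned}.

\emph{Step 2: \eqref{eq:boot} holds for all $u\in[0,w]$.}
By Lemma~\ref{lem:discrete} the $\psi_j$ are continuous in $u$ and vanish at $u=0$. Suppose that equality occurs
in \eqref{eq:boot} for some $i$, and take the smallest such $u$. Step~1 applies there. By \eqref{eq:xi},
\begin{equation}\label{eq:link}
\omega_{\kappa(i)}(\Delta_i'-\Delta_i)=\psi_i-\psi_{i-1}+(-1)^iu\,(\xi_i+\xi_{i-1}).
\end{equation}
So $\Delta_i'-\Delta_i$ has constant sign and modulus at least $\frac34\eps\ge\eta$ on $B_i$. This contradicts
\eqref{eq:pinned}.

\emph{Step 3: the changes of the weights add up.}
Let $u=w$. On $B_i$ we have $(-1)^iP_d\ge s$, hence $(-1)^i(\xi_i+\xi_{i-1})\ge s$ for small $\bar\nu$. By
\eqref{eq:pinned} and \eqref{eq:link},
\[
\psi_i-\psi_{i-1}\le-sw+\eta\,\omega_{\kappa(i)}.
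\]
There are at most $N/M^{k-1}$ steps of level $k$, so $\sum_i\omega_{\kappa(i)}\le nN\omega_1$. Since
$\eta n\omega_1=sw/2$, summation gives $\psi_N-\psi_0\le-sNw/2$.

\emph{Step 4: one end of the chain moves against the atom $*$.}
By Step~3, $|\psi_j-\psi_*|\ge sNw/4$ for some $j\in\{0,N\}$. Let $h=sNw/8$, so that $w/8\le h\le\nu$. By
\eqref{eq:xi}, passing from $\mu$ to $\mu^w$ either increases $S_j-S_*$ by at least $h$ throughout $V_j$, or
decreases it by at least $h$ throughout $V_j$. In the first case the first set in (H4) lies in
$\cell_*\setminus\cell_*'$. In the second case the second set in (H4) lies in $R\setminus R'$, because $S_j'$ is
the largest chain score on $V_j$. Either set has $\sigma$-measure at least $c_0h/2$, and \eqref{eq:ap2} completes
the proof.
\end{proof}

\begin{remark}[Normalization]\label{rem:norm}
Multiplying both samples by $t^2$ multiplies their weights by $t$, by \eqref{eq:mass}. It multiplies both $\HK$
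and $\HKLin$ by $t$. So the estimates of Proposition~\ref{prop:chain} persist when $\mu$ and $\mu^w$ are
normalized to probability measures.
\end{remark}

\subsection{Beads created by the cost}
In Theorem~\ref{thm:every} the density is given, so the beads have to be cut out by the cells of outer atoms. For
the quadratic cost all cells are convex, and they cannot do this. The following lemma shows that for $\HK$ two
walls can enclose a thin layer of prescribed thickness. The connection between the shape of cells and the
Ma--Trudinger--Wang curvature of a cost goes back to Loeper \cite{Loeper}. For $\HK$ this curvature is examined
in \cite{GGV}.

Fix $0<\beta\le1/10$ such that the ball $\{|x|\le2\beta\}$ lies in $\Omega$, and set
\[
H=\phi(\cdot,0)-\phi(\cdot,-\beta e_1)+\log\cos\beta.
\]
Then $H$ is even in $x_d$, $H(0)=0$, $\nabla H(0)=P(\beta e_1)=\tan\beta\,e_1$, and
\begin{equation}\label{eq:hess}
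\nabla^2H(0)=\nabla P(\beta e_1)-\Id
=\diag\Big(\tan^2\beta,\ \tfrac{\tan\beta}\beta-1,\ \dots,\ \tfrac{\tan\beta}\beta-1\Big)>0.
\end{equation}

\begin{lemma}[Walls]\label{lem:wall}
If $\gamma$ and $\eps_0>0$ are small enough in terms of $\beta$, the following holds. For every $\zeta$ with
$\|\zeta\|_{C^2(Q_{2\gamma})}\le\eps_0$ and every $\nu>0$ there are finitely many atoms $(y_o,p_o)$ at distinct
points, with $|y_o-\beta e_1|\le\beta/2$ and $|p_o|\le1$, such that
\[
\big|\max_oS_o-\big(\phi(\cdot,0)+H-\zeta\big)\big|\le\nu\qquad\text{on }Q_{2\gamma}.
\]
\end{lemma}
\begin{proof}
Let $\Psi=\phi(\cdot,0)+H-\zeta$. For $z\in Q_{2\gamma}$ put $y_z=z+P^{-1}(\nabla\Psi(z))$ and
$p_z=\Psi(z)-\phi(z,y_z)$. As $\gamma,\eps_0\to0$, we have uniformly $y_z\to\beta e_1$ and
$p_z\to-\log\cos\beta$. Moreover, the Hessian of $\Psi-\phi(\cdot,y_z)$ on $Q_{2\gamma}$ tends uniformly to
$2(\nabla P(\beta e_1)-\Id)$, which is positive definite by \eqref{eq:hess}. So $\Psi-\phi(\cdot,y_z)-p_z$ is
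convex on $Q_{2\gamma}$. It vanishes at $z$ together with its gradient, hence it lies between $0$ and
$C|\cdot-z|^2$. Let $z$ range over a sufficiently fine finite net. If several $y_z$ coincide, keep the one with
the largest $p_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Choose the origin and $\beta$ such that $\rho$ is bounded away from zero on $\{|x|\le2\beta\}\subset\Omega$. Fix
$\gamma\le\beta/4$ and $\eps_0$ as required in Section~\ref{sec:chain} and Lemma~\ref{lem:wall}, with
$\partial_1H\ge\beta/2$ on $Q_{2\gamma}$. We take $n=d-1$ and $\theta=\lambda^2$.

\emph{Step 1: two charts.}
The surface $\{H=0\}$ is curved, so the fibres of $\tau$ can cross it twice. To make this precise, note that
$\nabla P=\Id+O(|x|^2)$. By \eqref{eq:hess}, the Jacobian determinant of $(\hat P,H)$ is
\[
\partial_dH(x)+O(|x|^2)=\big(\tfrac{\tan\beta}\beta-1\big)x_d+O(|x|^2).
\]
Near $0$ the set $\{H=0\}$ meets the $(e_1,e_d)$-plane in a curve tangent to $e_d$. So this curve contains an
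interior point $\bar x$ of $Q_{\gamma/2}$ with $\bar x_d>0$ at which the determinant is non-zero. Put
$s=\bar x_d/3$ and $t_0=\hat P(\bar x)$.

Recall that $\tau=\hat P+O(\nu)$ in $C^2$. By the inverse function theorem there is $\ell\in(0,\gamma/4]$ such
that, for all small $\nu_0$, the map $(\tau,H)$ is a diffeomorphism from an open set
$O^+\subset Q_{\gamma/2}\cap\{x_d>2s\}$ onto
\[
\big(t_0+(-2\ell,2\ell)^n\big)\times(-\ell,\ell).
\]
Its derivative and that of its inverse are uniformly bounded. The same holds on the mirror image $O^-$ of $O^+$
under $x_d\mapsto-x_d$. Let $\lambda=\ell/M$ with $M$ odd and large.

\emph{Step 2: the outer atoms.}
Choose a smooth $\chi_0:\R^n\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]^n$ and is compactly supported in
$(-\frac14,\frac14)^n$. Choose a smooth $\chi_1:\R\to[0,1]$ that equals $0$ on $(-\infty,s]$ and $1$ on
$[2s,\infty)$. With $\mathbf 1=(1,\dots,1)$ define on $Q_{2\gamma}$
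\[
\chi=\sum_{i=1}^N\chi_0\Big(\frac{\tau-\bar t_i}\lambda\Big)\chi_1\big((-1)^ix_d\big)
+\chi_0\Big(\frac{2(\tau-t_0)}\ell+\mathbf 1\Big)+\chi_0\Big(\frac{2(\tau-t_N)}\ell-\mathbf 1\Big).
\]
The terms have disjoint supports, contained in $B_i$, $V_0$ and $V_N$ respectively. Let
$\zeta=\eps_1\lambda^2(2\chi-1)$. Then $\|\zeta\|_{C^2}\le C\eps_1$, and we fix $\eps_1\in(0,1]$ so that this is at
most $\eps_0$. The outer atoms are the guards, the atom $(y_*,p_*)=(-\beta e_1,-\log\cos\beta)$, and the wall atoms
that Lemma~\ref{lem:wall} provides for $\zeta$ and $\nu=\nu_0\lambda^2$.

After subtracting $\phi(\cdot,0)$, the scores on $Q_{2\gamma}$ are
\begin{equation}\label{eq:scores}
\text{chain atoms: }O(\nu),\qquad\text{atom }*\text{: }-H,\qquad\text{best wall atom: }H-\zeta+O(\nu).
\end{equation}
Those of the guards are at most $-c$ on $Q_{\gamma/2}$. From now on $\nu_0$ is small compared with $\eps_1$ and
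$\eta$.

\emph{Step 3: the hypotheses.}
By \eqref{eq:scores}, $-C\nu\le H\le\zeta+C\nu$ on $R^+$. Hence $R^+\subset\{|H|\le C\lambda^2\}$, which gives (H1)
because $\partial_1H\ge\beta/2$. The same inequalities exclude $\zeta=-\eps_1\lambda^2$, so $R\subset\{\chi>0\}$.
This gives (H2), and also $R\cap Z_i\setminus B_i=\emptyset$.

For (H3), use the chart $O^+$ for even $i$ and $O^-$ for odd $i$. Consider the points of the chart with
\[
|\tau-\bar t_i|_\infty<\frac\lambda8,\qquad
\frac\eta4<\pm\frac{(\tau-\bar t_i)_{\kappa(i)}}\lambda<\frac\eta2,\qquad
\frac{\eps_1\lambda^2}4<H<\frac{\eps_1\lambda^2}2.
\]
For either sign they form a set of $\mu_0$-measure at least $c\lambda^{n+2}$. On it $\zeta=\eps_1\lambda^2$, so by
\eqref{eq:scores} it lies in $R\cap B_i$ up to a null set. Together with \eqref{eq:Delta} this proves (H3).

For (H4), let $j\in\{0,N\}$. The term of $\chi$ supported in $V_j$ equals $1$ when $\tau$ lies in a certain cube of
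side $\ell/8$. Consider the part of $O^+$ over this cube. There $S_j-S_*=H+O(\nu)$ in $C^1$. For each fixed value
of $\tau$ and $h\le\nu$, each of the conditions $0<\pm(S_j-S_*)<h$ thus holds for an interval of values of $H$ of
length at least $h/2$. On these intervals $H=O(\nu)$, so the wall atoms and the guards have lower scores than $j$.
By Lemma~\ref{lem:order}, so do the other chain atoms. This proves (H4).

\emph{Step 4: conclusion.}
The constant $c_0$ obtained in Step~3 does not depend on $M$ or $\nu_0$. So we can fix $\nu_0\le\bar\nu$ and let
$M\to\infty$. Here $w=\eps\nu_0\lambda^{2d}$ and $N\ge c\lambda^{1-d}$. Proposition~\ref{prop:chain} gives
\[
\HK(\mu,\mu^w)\le C\lambda^{2d+1},\qquad\HKLin(\mu,\mu^w)^2\ge c\lambda^{d+1}.
\]
With Remark~\ref{rem:norm}, this proves the theorem.
\end{proof}

\subsection{Beads created by the reference}
If we are free to choose the density, no thin layer is needed, and the beads can carry much more mass.

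\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $n=1$, $\theta=1$ and $s=\gamma/4$. The outer atoms are just the guards, with $y_*=-2\gamma e_d$. Now
$D=\nu=\nu_0$, so $\tau$ does not depend on the grid. For small $\nu_0$ we have $\frac12\le\partial_1\tau\le2$, and
$Q_{\gamma/2}\subset R$ up to a null set. By \eqref{eq:Delta} there are $0<c_1<c_2$, depending only on $\gamma$ and
$d$, such that for every grid in $[0,\gamma/4]$
\[
\Leb\big(R\cap B_i\cap\{0<\pm\Delta_i<\eta\}\big)\ge c_1\lambda,\qquad\Leb(Z_i)\le c_2\lambda.
\]

For $k\ge1$ let $\ell_k=2^{-k}\gamma/8$. Consider the grid with $t_0=2\ell_k$, with an odd number $M_k$ of points,
to be chosen later, and with spacing $\lambda_k=\ell_k/M_k$. These grids lie in the disjoint intervals
$[2\ell_k,3\ell_k]$, so all their sets $Z_i$ are pairwise disjoint. Define $\rho=1$ on the sets $B_i$ of all grids,
and $\rho=c_1/(4c_2)$ on the rest of $\Omega$. Then \eqref{eq:cover} holds, and $\|\rho\|_\infty$ and
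$1/\underline m$ are bounded independently of $\nu_0$ and $(M_k)$.

We check the hypotheses for the $k$-th grid. (H1) is trivial. (H2) holds because for $n=1$ the sets $Z_i$ and $V_l$
cover $Q_{2\gamma}$. (H3) holds with $c_0=c_1/2$. For (H4), consider the two boxes
\[
\gamma/2\le\mp x_1\le3\gamma/4,\qquad|x_l|\le3\gamma/4\quad(1<l<d),\qquad|x_d+\gamma|\le\gamma/8.
\]
They lie in $V_0$ and $V_N$ respectively, and $y_*$ is the nearest guard on both. So the largest score on the box in
$V_j$ is $S_j$ or $S_*$. Up to $O(\nu_0)$ in $C^1$, their difference equals $\phi(\cdot,0)-\phi(\cdot,y_*)$. This
function vanishes on $\{x_d=-\gamma\}$, and its $x_d$-derivative lies in $[2\gamma,\frac52\gamma]$. Hence (H4)
holds.

All constants are independent of $k$, $(M_k)$ and $\nu_0$, so we can fix $\nu_0\le\bar\nu$. Let $\mu_k,\mu_k'$ be the
normalizations of $\mu,\mu^w$ for the $k$-th grid. Here $w=\eps\nu_0\lambda_k^2$ and $N\ge\ell_k/(2\lambda_k)$. If
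$M_k>1+1/s$, Proposition~\ref{prop:chain} and Remark~\ref{rem:norm} give
\[
\HK(\mu_k,\mu_k')\le C\lambda_k^2,\qquad\HKLin(\mu_k,\mu_k')\ge c\sqrt{\ell_k\lambda_k}.
\]
Since $f(C\lambda^2)=o(\sqrt\lambda)$, we may finally choose $M_k$ so large that
$f(C\lambda_k^2)\le\sqrt{\ell_k\lambda_k}/k$.
\end{proof}

\begin{remark}[Length scale]
Changing the intrinsic length scale of $\HK$ amounts to dilating $\Omega$ \cite[Section 3.1]{CCST}. All three
theorems therefore hold for every finite length scale, with the radius in \eqref{eq:cover} scaled accordingly. In
particular, for a uniform reference the exponent $1/3$ fails at every finite length scale, although it holds for the
limiting distance $\W_2$.
\end{remark}

\section{Conclusion and outlook}\label{sec:concl}
For references with bounded density, the $\HK$ logarithmic map is either discontinuous or, on sets of bounded mass,
a $1/4$-H\"older embedding into a Hilbert space with a $\frac\pi2$-Lipschitz inverse. Condition \eqref{eq:cover}
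decides between the two cases. For $d\ge2$ the exponent cannot be improved in this class.

Some questions remain open. For the uniform reference in a fixed dimension $d\ge2$, we have located the best exponent
only within the interval
\[
\Big[\frac14,\ \frac14+\frac1{8d+4}\Big].
\]
We make no optimality claim for $d=1$. Finally, our estimates concern perturbations of the samples. Rates for the
discretization of the reference, whose convergence is studied in \cite{SS}, would require further work.

\end{document}
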